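\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\Range}{Range}
\allowdisplaybreaks
\begin{document}

\title{A Necessary and Sufficient Terminal Condition for Irregular Stochastic LQ Control with Quasianalytic Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang and Xu proposed to solve an irregular linear quadratic (LQ) problem by changing the terminal weight $H$ to $H+P_1$, so that the cost becomes regular and one of its minimizers achieves $P_1x(T)=0$. For systems with multiplicative noise they proved only the sufficiency of this condition, under additional algebraic assumptions. We prove that the condition, with $P_1\le0$, is necessary and sufficient for solvability from all initial times and states, whenever the coefficients are deterministic, bounded, and belong to a quasianalytic Denjoy--Carleman class on $[0,T)$. This covers constant and real analytic coefficients. The weights may be indefinite, the control may enter the noise, and no rank is assumed constant. The matrix $P_1$ is unique.

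The hypothesis on the coefficients is sharp. Among the log-convex Denjoy--Carleman classes closed under differentiation, the equivalence holds for all problems in a class if and only if the class is quasianalytic. In every other class it fails already for a deterministic system with a scalar state.
\end{abstract}

\section{Introduction}

Linear quadratic (LQ) control is usually solved through a Riccati equation. When the effective control weight is singular, the equation contains a pseudoinverse and has to be supplemented by a range condition. Problems that satisfy this condition are called regular. For stochastic systems with indefinite weights they were studied by Ait Rami, Moore and Zhou \cite{AMZ}. A regular solution with a square integrable gain exists exactly when the problem is closed-loop solvable, and open-loop optimal controls may exist without it; see Sun, Li and Yong \cite{SLY}.

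Irregular problems have been approached in several ways. For deterministic time-invariant systems there is a geometric theory \cite{HS,WKS,FN}, and for deterministic time-varying systems the optimal cost is the maximal solution of a matrix inequality \cite{CA}. For stochastic systems, open-loop solvability is equivalent to convexity together with the solvability of forward and backward stochastic differential equations (FBSDEs), or with the convergence of the optimal controls of perturbed problems \cite{SLY,WSY}. A layered reduction of the FBSDEs is given in \cite{ZX17}. Most recently, F.~Zhang, Yang and Meng \cite{ZYM} proved, for bounded random coefficients and a value function with a uniform quadratic lower bound, that the value matrix solves the Riccati equation up to a nonnegative compensating measure. This measure can be absolutely continuous, singular continuous or atomic.

A much simpler description was put forward by H.~Zhang and Xu \cite{ZX}, building on \cite{ZX19}. Their Theorem~1 states that a deterministic problem with semi-definite weights and a control weight of constant rank is solvable if and only if two things hold: a change of the terminal weight from $H$ to $H+P_1$ makes the cost regular, and a minimizer of the changed cost achieves $P_1x(T)=0$. For stochastic systems, their Theorem~2 gives the ``if'' part under convexity, a constant rank and three identities between pseudoinverses. The ``only if'' part says that all irregularity is concentrated at the terminal time. It was left open for stochastic systems, even with constant coefficients.

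This paper settles that question for deterministic coefficients in a Denjoy--Carleman class (always taken log-convex and closed under differentiation). As in \cite{ZX}, solvability refers to all initial times and states. If the class is quasianalytic, in particular if the coefficients are constant or real analytic, then the condition with $P_1\le0$ is necessary and sufficient (Theorem~\ref{main}). Apart from boundedness, nothing else is assumed on the coefficients. If the class is not quasianalytic, then the necessity fails (Theorem~\ref{sharp}). The counterexample is deterministic, so it also shows that \cite[Theorem~1]{ZX} needs a hypothesis on the time dependence of the weights. The main new step is Lemma~\ref{cont}. For quasianalytic coefficients, a solution of the Riccati equation and the range condition that has a square integrable gain to the right of an instant continues through that instant, however the control weight degenerates there.

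Section II formulates the problem and explains the difficulty. Section III proves the necessary and sufficient condition and gives the optimal controllers. Section IV contains the counterexample, and Section V concludes. The longer proofs of lemmas are in the Appendix.

We write $M'$, $M^\dag$, $\Range(M)$, $\tr M$ and $\adj M$ for the transpose, Moore--Penrose inverse, range, trace and adjugate of a matrix $M$, and $|M|$ for its Euclidean norm. Inequalities between symmetric matrices are in the semi-definite order. $E$ denotes expectation, and $c$ is a constant that may change from line to line. The time argument is often omitted.

\section{Optimal control with irregular performance}

Let $w=(w_1,\dots,w_d)$ be a standard Brownian motion. For $t_0\in[0,T)$, let $\cF^{t_0}_t$ be the augmented filtration generated by $w(s)-w(t_0)$, $t_0\le s\le t$. Consider the system
\begin{equation}
dx=(Ax+Bu)\,dt+\sum_{j=1}^d(\bar A_jx+\bar B_ju)\,dw_j,\qquad x(t_0)=x_0\in\mathbb R^n, \label{sys}
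\end{equation}
and the cost
\begin{equation}
J(t_0,x_0;u)=E\int_{t_0}^T(x'Qx+2u'Sx+u'Ru)\,dt+Ex'(T)Hx(T). \label{cost}
\end{equation}
The coefficients $A,B,\bar A_j,\bar B_j,Q,S,R$ are deterministic, measurable and bounded on $[0,T]$. The matrices $Q,R,H$ are symmetric and may be indefinite. A controller $u$ with values in $\mathbb R^m$ is admissible if it is $\cF^{t_0}_t$-progressively measurable and $E\int_{t_0}^T|u|^2dt<\infty$. Deterministic systems correspond to $\bar A_j=0$, $\bar B_j=0$.

\begin{problem}\label{prob}
For each $(t_0,x_0)\in[0,T)\times\mathbb R^n$, minimize (\ref{cost}) over the admissible controllers of (\ref{sys}).
\end{problem}

The problem is \emph{solvable at $t_0$} if the minimum is attained for every $x_0$. It is \emph{solvable} if it is solvable at every $t_0\in[0,T)$.

\subsection{What is a regular changed cost}

For a symmetric matrix $P$, put
\begin{align*}
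\Lambda(P)&=A'P+PA+\textstyle\sum_j\bar A_j'P\bar A_j+Q,\\
\Gamma(P)&=B'P+\textstyle\sum_j\bar B_j'P\bar A_j+S,\\
\Upsilon(P)&=R+\textstyle\sum_j\bar B_j'P\bar B_j .
\end{align*}
Given a constant symmetric matrix $P_1$, which is denoted $P_1(T)$ in \cite{ZX}, the changed cost is
\begin{equation}
\bar J(t_0,x_0;u)=J(t_0,x_0;u)+Ex'(T)P_1x(T). \label{changed}
\end{equation}
We call it \emph{regular} if there is an absolutely continuous symmetric function $P$ on $[0,T]$ with $P(T)=H+P_1$ such that, almost everywhere,
\begin{gather}
0=\dot P+\Lambda(P)-\Gamma(P)'\Upsilon(P)^\dag\Gamma(P), \label{ric}\\
\Range[\Gamma(P)]\subseteq\Range[\Upsilon(P)], \label{range}\\
\Upsilon(P)\ge0. \label{pos}
\end{gather}
The definition in \cite{ZX} does not include (\ref{pos}). The equivalence in Theorem~\ref{main} and the counterexample in Theorem~\ref{sharp} hold with either definition.

If $P$ satisfies (\ref{ric}) and (\ref{range}) on $[t_0,s]$, then It\^o's formula for $x'Px$ gives, for every admissible $u$,
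\begin{align}
&E\int_{t_0}^s(x'Qx+2u'Sx+u'Ru)\,dt+Ex'(s)P(s)x(s)\nonumber\\
&\qquad=x_0'P(t_0)x_0+E\int_{t_0}^s(u+\Upsilon^\dag\Gamma x)'\Upsilon(u+\Upsilon^\dag\Gamma x)\,dt, \label{square}
\end{align}
where $\Gamma=\Gamma(P)$ and $\Upsilon=\Upsilon(P)$. No integrability of $\Upsilon^\dag\Gamma$ is needed, because the last integrand equals $x'[\dot P+\Lambda(P)]x+2u'\Gamma x+u'\Upsilon u$.

\subsection{Why is the necessity difficult?}\label{why}

We have to show that the optimal cost of a solvable problem obeys (\ref{ric}) on all of $[0,T)$, with no jump before $T$. Solvability at an instant $\tau$ gives information only to the right of $\tau$. To pass to the left, one would like to continue the solution of (\ref{ric}) analytically. However, the right side of (\ref{ric}) is not even continuous in $P$. Moreover, when the control enters the noise, the rank of $\Upsilon(P)$ depends on the unknown $P$.

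This obstacle is present for constant coefficients. Let $T=2$ and
\begin{equation}
dx_1=(x_2+u)\,dt-u\,dw,\qquad dx_2=u\,dw,\qquad J=Ex_1^2(2). \label{ex}
\end{equation}
With $e(t)=(1,\,2-t)'$, the process $y=e'x$ satisfies $dy=u\,dt+(1-t)u\,dw$. Put
\[
P(t)=\pi(t)e(t)e'(t),\qquad
\pi(t)=\begin{cases}\exp\big(1-\frac1{t-1}\big),&t>1,\\0,&t\le1.\end{cases}
\]
Then $\Gamma(P)=\pi e'$ and $\Upsilon(P)=\pi(1-t)^2$, and (\ref{ric})--(\ref{pos}) hold at every $t$. Yet $P$ is not analytic at $t=1$.

For $t_0>1$, the feedback $u=-y/(1-t)^2$ is optimal by (\ref{square}). For $t_0<1$, use $u=-y/(1-t)$ on $[t_0,1)$ and $u=0$ afterwards. On $[t_0,1)$ this controller is a constant multiple of $\exp(-w(t)+w(t_0)-(t-t_0)/2)$, so it is admissible. It gives $y(1)=0$ and hence zero cost. Thus (\ref{ex}) is solvable at every $t_0\ne1$, with optimal cost $x_0'P(t_0)x_0$. A proof of analyticity must therefore use the solvability at each single instant.

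\section{Stochastic optimal control with quasianalytic coefficients}

We first specify the coefficients. Let $(\mu_k)_{k\ge0}$ be a positive sequence with
\[
1=\mu_0\le\mu_1,\qquad \mu_k^2\le\mu_{k-1}\mu_{k+1},\qquad \sup_{k\ge1}(\mu_{k+1}/\mu_k)^{1/k}<\infty .
\]
Such a sequence is nondecreasing and satisfies $\mu_i\mu_j\le\mu_{i+j}$. A smooth function $f$ of one or several variables belongs to the \emph{Denjoy--Carleman class} $\cC$ of this sequence if, on each compact subset of its open domain, there are $c,\lambda>0$ with
\begin{equation}
\|D^kf\|\le c\lambda^kk!\,\mu_k,\qquad k\ge0. \label{dc}
\end{equation}
We use the following standard facts; see \cite{BM,Thilliez} and \cite[Chapter 19]{Rudin}.
\begin{enumerate}
\item $\cC$ contains the real analytic functions. It is closed under sums, products, composition, differentiation, and reciprocals of nonvanishing functions. If $f(t)$ is in $\cC$ and $f(0)=0$, then $f(t)/t$ is in $\cC$.
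\item If $\sum_k\mu_k/[(k+1)\mu_{k+1}]=\infty$, the class is called \emph{quasianalytic}. In this case, a function of class $\cC$ on an interval vanishes identically if its Taylor series at one point is zero.
\item If the sum is finite, every open interval contains the support of a nonzero nonnegative function of class $\cC$ on $\mathbb R$.
\end{enumerate}
The choice $\mu_k=1$ gives the real analytic functions, and $\mu_k=\prod_{i=1}^k\log(3+i)$ gives a larger quasianalytic class. The Gevrey classes $\mu_k=(k!)^s$, $s>0$, are not quasianalytic. A function is said to be of class $\cC$ on an interval that is not open if it extends to such a function on an open interval.

\begin{assumption}\label{qa}
The coefficients $A,B,\bar A_j,\bar B_j,Q,S,R$ belong to a quasianalytic class $\cC$ on $[0,T)$.
\end{assumption}

Next we recall the maximum principle. An \emph{extremal} from $(t_0,x_0)$ is an $\cF^{t_0}_t$-adapted square integrable solution $(x,u,p,q)$ of (\ref{sys}) and
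\begin{align}
dp&=-\Big(A'p+\sum_j\bar A_j'q_j+Qx+S'u\Big)dt+\sum_jq_j\,dw_j,\qquad p(T)=Hx(T), \label{adj}\\
0&=Ru+Sx+B'p+\sum_j\bar B_j'q_j. \label{stat}
\end{align}

\begin{lemma}[see \cite{SLY}]\label{mp}
A controller is optimal for $(t_0,x_0)$ if and only if it belongs to an extremal from $(t_0,x_0)$ and $J(t_0,0;v)\ge0$ for all admissible $v$. Every extremal satisfies $J(t_0,x_0;u)=x_0'p(t_0)$.
\end{lemma}
\emph{Proof.} Given $u$, let $(p,q)$ solve the linear backward equation (\ref{adj}). It\^o's formula gives, for real $\varepsilon$,
\[
J(t_0,x_0;u+\varepsilon v)=J(t_0,x_0;u)+2\varepsilon E\int_{t_0}^Tv'\Big(Ru+Sx+B'p+\sum_j\bar B_j'q_j\Big)dt+\varepsilon^2J(t_0,0;v).
\]
This proves the first statement. The second follows from It\^o's formula for $x'p$. \hfill$\blacksquare$

\subsection{Preliminaries on the continuation of Riccati solutions}

A \emph{Riccati pair} on a compact interval consists of an absolutely continuous symmetric function $P$ and a square integrable $m\times n$ function $K$ such that, almost everywhere,
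\begin{equation}
\dot P+\Lambda(P)+\Gamma(P)'K=0,\qquad \Gamma(P)+\Upsilon(P)K=0. \label{pair}
\end{equation}
These equations imply (\ref{range}). They also imply (\ref{ric}), since $\Gamma'K=-K'\Upsilon K=-\Gamma'\Upsilon^\dag\Gamma$.

Let $\cT$ be the set of $t_0\in[0,T)$ such that an extremal from $(t_0,x_0)$ exists for every $x_0$. The next lemma does not need Assumption~\ref{qa}. It uses the classical expression of a Riccati solution as a quotient of costate and state matrices. The device of inverting the expected state matrix on a short interval is taken from \cite{WSY}.

\begin{lemma}\label{right}
Let $\tau\in\cT$.
\begin{enumerate}
\item There is a unique symmetric matrix $V(\tau)$ such that $p(\tau)=V(\tau)x(\tau)$ almost surely for every extremal that starts at or before $\tau$.
\item There are $\delta>0$ and $K$ such that $[\tau,\tau+\delta]\subset\cT$ and $(V,K)$ is a Riccati pair on $[\tau,\tau+\delta]$.
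\item Let $0\le\sigma<\tau$, and let $(P,K)$ be a Riccati pair on $[\sigma,\tau]$ with $K$ bounded and $P(\tau)=V(\tau)$. Then $\sigma\in\cT$ and $V(\sigma)=P(\sigma)$.
\end{enumerate}
\end{lemma}
\emph{Proof.} See Appendix~\ref{appA}. \hfill$\blacksquare$

The following lemma is the key to the paper. It places no condition on the sign or the rank of $\Upsilon(P)$.

\begin{lemma}\label{cont}
Suppose that the coefficients belong to a quasianalytic class $\cC$ near $\tau$. Let $(P,K)$ be a Riccati pair on $[\tau,\tau+\delta]$. Then there are $\varepsilon\in(0,\delta]$ and a Riccati pair $(P^*,K^*)$ on $[\tau-\varepsilon,\tau+\varepsilon]$ such that $P^*$ and $K^*$ are of class $\cC$ and $P^*=P$ on $[\tau,\tau+\varepsilon]$.
\end{lemma}
\emph{Proof.} See Appendix~\ref{appC}. \hfill$\blacksquare$

The two lemmas together control $V$ on both sides of each point of $\cT$.

\begin{lemma}\label{open}
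Under Assumption~\ref{qa}, the set $\cT$ is open in $[0,T)$. Near each point of $\cT$, the function $V$ is of class $\cC$ and forms a Riccati pair with a gain $K^*$ of class $\cC$.
\end{lemma}
\emph{Proof.} Let $\tau\in\cT$. Apply Lemma~\ref{cont} to the pair in part 2) of Lemma~\ref{right}. This gives $(P^*,K^*)$ with $P^*=V$ on $[\tau,\tau+\varepsilon]$. By part 3), every $\sigma\ge0$ in $[\tau-\varepsilon,\tau)$ belongs to $\cT$ and satisfies $V(\sigma)=P^*(\sigma)$. \hfill$\blacksquare$

In particular, example (\ref{ex}) is not solvable at $t_0=1$. The example also shows that the square integrability of $K$ cannot simply be dropped from Lemma~\ref{cont}.

\subsection{Solution to the problem with quasianalytic coefficients}

We can now state the main result.

\begin{theorem}\label{main}
Under Assumption~\ref{qa}, Problem~\ref{prob} is solvable if and only if there is a symmetric matrix $P_1\le0$ such that
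\begin{enumerate}
\item[(i)] the changed cost (\ref{changed}) is regular, and
\item[(ii)] for every $(t_0,x_0)$, some controller minimizing (\ref{changed}) achieves $P_1x(T)=0$ almost surely.
\end{enumerate}
In this case the following statements hold.
\begin{enumerate}
\item[(a)] The optimal cost is $x_0'\bar P(t_0)x_0$, where $\bar P$ is absolutely continuous on $[0,T]$, is of class $\cC$ on $[0,T)$, satisfies (\ref{ric})--(\ref{pos}) at every $t<T$, and has $\bar P(T)=H+P_1$.
\item[(b)] A controller is optimal if and only if it minimizes (\ref{changed}) and achieves $P_1x(T)=0$.
\item[(c)] $P_1$ is unique. It is the greatest negative semi-definite matrix that satisfies (i).
\end{enumerate}
\end{theorem}

\emph{Proof.} ``Sufficiency'' Let $u^*$ be a controller as in (ii). Since $P_1\le0$, every admissible $u$ satisfies
\begin{equation}
J(t_0,x_0;u)\ge\bar J(t_0,x_0;u)\ge\bar J(t_0,x_0;u^*)=J(t_0,x_0;u^*). \label{suff}
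\end{equation}

``Necessity'' Suppose that Problem~\ref{prob} is solvable. By Lemmas~\ref{mp} and \ref{right}, we have $\cT=[0,T)$ and
\begin{equation}
\min_uJ(t_0,x_0;u)=x_0'V(t_0)x_0. \label{value}
\end{equation}
By Lemma~\ref{open}, $V$ is of class $\cC$ on $[0,T)$ and locally satisfies (\ref{pair}) with a continuous gain. Hence (\ref{ric}) and (\ref{range}) hold for $V$ at every $t<T$. Write $\Gamma=\Gamma(V)$ and $\Upsilon=\Upsilon(V)$. The rest of the proof has four steps.

\emph{Step 1: $\Upsilon\ge0$.} Fix $\tau\in[0,T)$ and $v\in\mathbb R^m$. Let $K^*$ be the gain of Lemma~\ref{open} near $\tau$, and let $s>\tau$ be close to $\tau$. Let the columns of $U$ be the controllers of extremals that start at time $s$ from the unit vectors. Starting from $x(\tau)=0$, use $u=K^*x+v$ on $[\tau,s]$ and $u=Ux(s)$ on $(s,T]$. The process $U$ is independent of $x(s)$. Therefore $u$ is admissible, and by Lemma~\ref{mp} the cost incurred after $s$ is $Ex'(s)V(s)x(s)$. By (\ref{square}) and $\Upsilon K^*=-\Gamma$,
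\[
0\le J(\tau,0;u)=\int_\tau^sv'\Upsilon v\,dt .
\]
Dividing by $s-\tau$ and letting $s\downarrow\tau$ proves (\ref{pos}) at $\tau$.

\emph{Step 2: the limit at $T$.} Let $P_0$ solve the linear equation $\dot P_0+\Lambda(P_0)=0$ with $P_0(T)=H$. Then $J(t_0,x_0;0)=x_0'P_0(t_0)x_0$, so $D=P_0-V\ge0$ by (\ref{value}). Moreover,
\begin{equation}
\dot D+\Gamma'\Upsilon^\dag\Gamma=-\Big(A'D+DA+\sum_j\bar A_j'D\bar A_j\Big). \label{Deq}
\end{equation}
Since $D\ge0$ and the coefficients are bounded, the trace of the right side is at most $c\tr D$. Consequently,
\[
e^{-ct}\tr D(t)+\int_0^te^{-cs}\tr(\Gamma'\Upsilon^\dag\Gamma)\,ds\le\tr D(0),\qquad t<T.
\]
Both terms on the left are nonnegative, the second by Step 1. Thus $D$ is bounded and $\Gamma'\Upsilon^\dag\Gamma$ is integrable on $[0,T)$. By (\ref{Deq}), $\dot D$ is integrable as well. Hence $V$ extends to an absolutely continuous function $\bar P$ on $[0,T]$. Define
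\begin{equation}
P_1=\bar P(T)-H=-\lim_{t\uparrow T}D(t)\le0. \label{P1}
\end{equation}
This proves (i) and (a).

\emph{Step 3: the terminal constraint.} Formula (\ref{square}) with $P=\bar P$ and $s=T$ gives
\begin{align}
\bar J(t_0,x_0;u)&=x_0'V(t_0)x_0+E\int_{t_0}^T(u+\Upsilon^\dag\Gamma x)'\Upsilon(u+\Upsilon^\dag\Gamma x)\,dt, \label{dec1}\\
J(t_0,x_0;u)&=\bar J(t_0,x_0;u)+Ex'(T)(-P_1)x(T). \label{dec2}
\end{align}
The last term in each line is nonnegative. By (\ref{value}), $u$ is optimal if and only if both terms vanish. So every optimal controller minimizes $\bar J$ and achieves $P_1x(T)=0$. This proves (ii), and together with (\ref{suff}) it proves (b).

\emph{Step 4: uniqueness.} Let $\tilde P_1\le0$ satisfy (i), with changed cost $\tilde J$ and Riccati solution $\tilde P$. By (\ref{square}) and (\ref{pos}), $J\ge\tilde J\ge x_0'\tilde P(t_0)x_0$. Thus $\tilde P\le V$ on $[0,T)$, and letting $t\uparrow T$ gives $\tilde P_1\le P_1$. If $\tilde P_1$ also satisfies (ii), then $J$ and $\tilde J$ have the same minimum by (\ref{suff}). Hence $x_0'V(t_0)x_0\le\tilde J(t_0,x_0;0)$. Letting $t_0\uparrow T$ gives $H+P_1\le H+\tilde P_1$. This proves (c). \hfill$\blacksquare$

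\begin{remark}
\begin{itemize}
\item The sufficiency does not use Assumption~\ref{qa}. If convexity, $J(t_0,0;v)\ge0$, is assumed as in \cite{ZX}, it does not need the sign of $P_1$ either. Indeed, a minimizer of $\bar J$ with $P_1x(T)=0$ has $p(T)=(H+P_1)x(T)=Hx(T)$, so it is optimal by Lemma~\ref{mp}. The three identities in \cite[Assumption~2]{ZX} can therefore be omitted.
\item In the language of \cite{ZYM}, part (a) says that the compensating measure of a solvable problem satisfying Assumption~\ref{qa} is the single atom $-P_1\delta_T$.
\end{itemize}
\end{remark}

We end the section with a description of all optimal controllers.

\begin{corollary}\label{cor}
Let Assumption~\ref{qa} hold and let Problem~\ref{prob} be solvable. There are functions $K$ and $\Pi$ of class $\cC$ on $[0,T)$ such that
\[
K=-\Upsilon(\bar P)^\dag\Gamma(\bar P),\qquad \Pi=I-\Upsilon(\bar P)^\dag\Upsilon(\bar P)
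\]
outside a set with no accumulation point in $[0,T)$. An admissible controller is optimal if and only if
\begin{equation}
u=Kx+\Pi z,\qquad P_1x(T)=0 \label{ctrl}
\end{equation}
for some admissible $z$.
\end{corollary}
\emph{Proof.} Fix $\tau\in[0,T)$. By the normal form (\ref{smith}) in Appendix~\ref{appB},
\[
\Upsilon(\bar P)=U_1\diag\big((t-\tau)^{k_1},\dots,(t-\tau)^{k_r},0,\dots,0\big)U_2
\]
near $\tau$, where $U_1,U_2$ are invertible and of class $\cC$. Let $L_0$ consist of the last $m-r$ columns of $U_2^{-1}$. For $t\ne\tau$ near $\tau$, these columns span the kernel of $\Upsilon$. For such $t$,
\[
I-\Upsilon^\dag\Upsilon=L_0(L_0'L_0)^{-1}L_0'=:\Pi,\qquad
-\Upsilon^\dag\Gamma=\Upsilon^\dag\Upsilon K^*=(I-\Pi)K^*=:K,
\]
with $K^*$ from Lemma~\ref{open} and $\Pi=0$ if $r=m$. These functions are of class $\cC$ near $\tau$, and by continuity the local definitions agree on overlaps.

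By (\ref{dec1}) and (\ref{dec2}), $u$ is optimal if and only if $\Upsilon(u-Kx)=0$ almost everywhere and $P_1x(T)=0$. This is equivalent to (\ref{ctrl}); since $\Pi K=0$, one may take $z=u$. \hfill$\blacksquare$

\begin{remark}
The gain $K$ stays bounded at the interior instants where $\Upsilon$ loses rank, but it need not be square integrable up to $T$. For $\dot x=u$ with $Q=2$, $S=0$, $R=(T-t)^2$ and $H=1$, we have $\bar P=T-t$, $P_1=-1$ and $K=-1/(T-t)$. The optimal controller is the constant $-x_0/(T-t_0)$.
\end{remark}

\section{Deterministic optimal control with non-quasianalytic coefficients}

We now show that no other Denjoy--Carleman class can be allowed in Assumption~\ref{qa}.

\begin{theorem}\label{sharp}
Suppose that $\cC$ is not quasianalytic. Then there is a solvable deterministic problem with $n=1$, $m=2$, constant $A$ and $B$, $S=0$, $H=0$, and weights $Q\ge0$, $R\ge0$ of class $\cC$ with $R$ of constant rank, for which (\ref{ric}) and (\ref{range}) have no solution on $[0,T]$, whatever the terminal value.

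Consequently, the equivalence in Theorem~\ref{main} holds for all problems with coefficients in a class $\cC$ if and only if $\cC$ is quasianalytic.
\end{theorem}
\emph{Proof.} Let $T=3$. For $i=1,2,3$, choose a nonzero function $\varphi_i\ge0$ of class $\cC$ with support in $(i-1,i)$. Put $\beta=\varphi_1+\varphi_3$ and
\[
\dot x=u_1,\qquad J=\int_{t_0}^3\big[\varphi_2x^2+(u_1-\beta u_2)^2\big]dt .
\]
Thus $A=0$, $B=(1,\,0)$, $Q=\varphi_2$, and $R=(1,-\beta)'(1,-\beta)$ has rank one.

We first check solvability, in three cases.
\begin{itemize}
\item Suppose that $t_0<1$ and $\gamma=\int_{t_0}^1\beta^2dt>0$. Take $u_2=-x_0\beta/\gamma$ and $u_1=\beta u_2$ on $[t_0,1]$, and $u=0$ afterwards. Then $x=0$ on $[1,3]$ and $J=0$.
\item If $t_0\ge2$, then $u=0$ gives $J=0$.
\item In the remaining case $\beta=0$ on $[t_0,2]$. So $J\ge\int_{t_0}^2(\varphi_2x^2+u_1^2)dt$, with equality if $u=0$ on $(2,3]$. The right side is a standard LQ cost in $u_1$, and it has a minimizer.
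\end{itemize}

Now suppose that $P$ satisfies (\ref{ric}) and (\ref{range}) on $[0,3]$. Condition (\ref{range}) says that $(P,0)'$ is a multiple of $(1,-\beta)'$. By continuity, $\beta P=0$ everywhere. Hence $P(a)=P(b)=0$ for some $a\in(0,1)$ and $b\in(2,3)$. Equation (\ref{ric}) reads
\[
\dot P=\theta P-\varphi_2,\qquad \theta=\frac{P}{(1+\beta^2)^2}.
\]
Starting from $P(a)=0$, we obtain
\[
P(b)=-\int_a^b\exp\Big(\int_t^b\theta\,ds\Big)\varphi_2(t)\,dt<0,
\]
a contradiction. The last statement follows from this example and Theorem~\ref{main}. \hfill$\blacksquare$

\begin{remark}
The example meets the hypotheses of \cite[Theorem~1]{ZX} as stated in the arXiv version. So the necessity part of that theorem fails for general smooth time-varying weights. The reason is that an optimal controller starting at $t_0=0$ must achieve a constraint at an interior time, namely $x(1)=0$.
\end{remark}

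\section{Conclusions}

For stochastic LQ control with bounded, deterministic, quasianalytic coefficients, solvability from all initial times and states is equivalent to the existence of a terminal correction $P_1\le0$ that makes the cost regular and whose constraint $P_1x(T)=0$ is met by a minimizer. The correction is unique, and no assumption on signs or ranks of the weights is needed. Within the Denjoy--Carleman classes considered here, quasianalyticity is exactly the condition under which a correction at the terminal time always suffices.

\appendices

\section{Proof of Lemma \ref{right}}\label{appA}

Let $(X,U,Y,Z)$ be the matrix process whose columns are extremals from $\tau$ with the unit vectors as initial states. Thus $X(\tau)=I$, and $Y(\tau)$ is deterministic.

1) Every extremal also solves its equations in the filtration $\cF^0_t$. For two extremals that start at or before $\tau$, It\^o's formula and (\ref{stat}) give
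\[
\tilde x'(\tau)p(\tau)=E\Big[\int_\tau^T(\tilde x'Qx+\tilde u'Sx+\tilde x'S'u+\tilde u'Ru)\,dt+\tilde x'(T)Hx(T)\,\Big|\,\cF^0_\tau\Big].
\]
The right side is symmetric in the two extremals, so $\tilde x'(\tau)p(\tau)=\tilde p'(\tau)x(\tau)$. Letting the extremal with tildes run through the columns of $(X,U,Y,Z)$, we get $p(\tau)=Y'(\tau)x(\tau)$. Applied to these columns themselves, this gives $Y(\tau)=Y'(\tau)$. So $V(\tau)=Y(\tau)$ has the required property. It is unique because $X(\tau)=I$.

2) The functions $EX$ and $EY$ are absolutely continuous, and $EU$ is square integrable. Choose $\delta\in(0,T-\tau)$ such that $EX$ is invertible on $[\tau,\tau+\delta]$.

Let $s\in[\tau,\tau+\delta]$, and apply $E[\,\cdot\,|\cF^s_T]$ to $(X,U,Y,Z)$ on $[s,T]$. This operation averages over the increments of $w$ on $[\tau,s]$, which are independent of the later increments. It therefore commutes with the time integrals and the stochastic integrals over $[s,T]$, and it produces $\cF^s_t$-adapted processes. The equations are linear with deterministic coefficients, so the columns of the result are extremals from $s$. Their initial states are the columns of $EX(s)$, which span $\mathbb R^n$. Hence $s\in\cT$.

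By part 1), $Y(s)=V(s)X(s)$ almost surely for each such $s$. Thus $V=(EY)(EX)^{-1}$ is absolutely continuous, and the continuous processes $Y$ and $VX$ coincide on $[\tau,\tau+\delta]$. Comparing their diffusion terms gives $Z_j=V(\bar A_jX+\bar B_jU)$. Comparing their drifts, and substituting in (\ref{stat}), gives
\begin{equation}
[\dot V+\Lambda(V)]X+\Gamma(V)'U=0,\qquad \Gamma(V)X+\Upsilon(V)U=0. \label{XU}
\end{equation}
Taking expectations proves (\ref{pair}) with $K=(EU)(EX)^{-1}$.

3) Given $x_0$, let $x$ solve (\ref{sys}) on $[\sigma,\tau]$ with $x(\sigma)=x_0$ and $u=Kx$. Put $p=Px$ and $q_j=P(\bar A_jx+\bar B_ju)$. By (\ref{pair}), the differential equation in (\ref{adj}) and the condition (\ref{stat}) hold on $[\sigma,\tau]$. On $[\tau,T]$, put
\[
(x,u,p,q_j)=\big(Xx(\tau),\,Ux(\tau),\,Yx(\tau),\,Z_jx(\tau)\big).
\]
These processes are square integrable, because $x(\tau)$ is independent of $\cF^\tau_T$. The process $p$ is continuous at $\tau$, because $P(\tau)=Y(\tau)$. We have constructed an extremal from $(\sigma,x_0)$ with $p(\sigma)=P(\sigma)x_0$. So $\sigma\in\cT$, and $V(\sigma)=P(\sigma)$ by part 1). \hfill$\blacksquare$

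\section{Two auxiliary lemmas}\label{appB}

Consider the ring $\mathbb R[[t]]$ of formal power series, or the ring of germs at $0$ of a quasianalytic class, such as the analytic germs. In these rings every nonzero element is a power of $t$ times an invertible element. Hence every square matrix over one of them has a Smith normal form
\begin{equation}
U_1\diag(t^{k_1},\dots,t^{k_r},0,\dots,0)\,U_2, \label{smith}
\end{equation}
with integers $k_i\ge0$ and with $U_1,U_2$ invertible over the same ring.

The first lemma replaces a square integrable approximate solution of a linear equation by an analytic one.

\begin{lemma}\label{div}
Let $\Phi$ and $\Psi$ be smooth near $0$, of sizes $m\times m$ and $m\times n$, and let $\alpha\in\{0,\frac12,1,\frac32,\dots\}$. Suppose that $K$ and $t^{-\alpha}(\Psi+\Phi K)$ are square integrable on some interval $(0,\delta)$. Then there is an analytic germ $\tilde K$ with $\Psi+\Phi\tilde K=O(t^\alpha)$ as $t\downarrow0$.
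\end{lemma}
\emph{Proof.} Replacing $\Phi$ and $\Psi$ by their Taylor polynomials of degree $\lceil\alpha\rceil$ changes neither the hypothesis nor the conclusion. Write $\Phi$ in the form (\ref{smith}) over the analytic germs, and pass to $U_1^{-1}\Psi$ and $U_2K$. We may then treat each entry separately. So let $\psi$ be a scalar analytic germ, and suppose that $\kappa$ and $t^{-\alpha}(\psi+t^j\kappa)$ are square integrable to the right of $0$. Here $0\le j\le\infty$, with $t^\infty=0$.

Let $\nu$ be the order of vanishing of $\psi$ at $0$. If $\nu\ge\alpha$, take $\tilde\kappa=0$. If $j\le\nu<\alpha$, take $\tilde\kappa=-\psi/t^j$. In the remaining case $\nu+\frac12\le\min(\alpha,j)$, so $t^{-\nu-1/2}\psi$ is square integrable to the right of $0$. This is impossible, since that function is asymptotic to a nonzero multiple of $t^{-1/2}$. \hfill$\blacksquare$

The second lemma concerns an equation of Briot--Bouquet type and is classical in the analytic case. Its proof is the method of majorants; for equations without a singular point in Denjoy--Carleman classes, see Komatsu \cite{Komatsu}.

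\begin{lemma}\label{bb}
Let $N\ge1$ be an integer, and let $g(t,W)$ be of class $\cC$ near $(0,0)\in\mathbb R\times\mathbb R^\ell$, with values in $\mathbb R^\ell$. Then
\begin{equation}
t\dot W+NW=t\,g(t,W),\qquad W(0)=0, \label{fuchs}
\end{equation}
has a solution of class $\cC$ near $0$. Its Taylor series is the only formal power series solution of (\ref{fuchs}).
\end{lemma}
\emph{Proof.} For small $\varepsilon$, the contraction principle gives a continuous solution on $[-\varepsilon,\varepsilon]$ of
\[
W(t)=t\int_0^1\sigma^Nh(\sigma t)\,d\sigma,\qquad h(t)=g(t,W(t)).
\]
Then $t^NW=\int_0^ts^Nh(s)\,ds$. So for $t\ne0$ the equation (\ref{fuchs}) holds, and
\[
\dot W(t)=h(t)-N\int_0^1\sigma^Nh(\sigma t)\,d\sigma .
\]
The right side is continuous at $0$ and is as smooth as $W$. By induction, $W$ is smooth and $\|W^{(k+1)}\|\le2\|h^{(k)}\|$, where $\|\cdot\|$ is the supremum norm on $[-\varepsilon,\varepsilon]$.

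Let $y(t)=(t,W(t))$ and $y_k=\|y^{(k)}\|/k!$. Let $c,\lambda$ be constants in (\ref{dc}) for $g$ on the image of $y$. The formula of Fa\`a di Bruno gives, for $k\ge1$,
\[
(k+1)y_{k+1}\le2c\sum_{j=1}^k\lambda^j\mu_j\sum_{k_1+\dots+k_j=k}y_{k_1}\cdots y_{k_j},
\]
where all $k_i\ge1$. Put $b=\max(2c,y_1)$, and let $a(s)=\sum_{k\ge1}a_ks^k$ be the analytic solution of $\dot a=b/(1-\lambda a)$, $a(0)=0$. Then $a_1=b$ and
\[
(k+1)a_{k+1}=b\sum_{j=1}^k\lambda^j\sum_{k_1+\dots+k_j=k}a_{k_1}\cdots a_{k_j}.
\]
Since $\mu_j\mu_{k_1-1}\cdots\mu_{k_j-1}\le\mu_k$, induction gives $y_k\le a_k\mu_{k-1}\le a_k\mu_k$. The numbers $a_k$ grow at most geometrically, so $W$ is of class $\cC$.

Finally, for a formal solution $\sum_{k\ge1}W_kt^k$, equation (\ref{fuchs}) expresses $(k+N)W_k$ in terms of $W_1,\dots,W_{k-1}$. So the formal solution is unique. \hfill$\blacksquare$

\section{Proof of Lemma \ref{cont}}\label{appC}

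Translate time so that $\tau=0$. Put
\[
M(P)=\begin{bmatrix}\Lambda(P)&\Gamma(P)'\\ \Gamma(P)&\Upsilon(P)\end{bmatrix},\qquad G_K=\begin{bmatrix}I\\K\end{bmatrix}.
\]
The matrix $M(P)$ is symmetric and affine in $P$. Equations (\ref{pair}) say that the two blocks of $M(P)G_K$ are $-\dot P$ and $0$. Hence $G_{\tilde K}'M(P)G_K=-\dot P$ for every $\tilde K$. For any symmetric $\tilde P$ and any $\tilde K$, it follows that
\begin{equation}
-\dot P=\Lambda(\tilde P)+\tilde K'\Gamma(\tilde P)+\big[\Gamma(\tilde P)+\Upsilon(\tilde P)\tilde K\big]'K+G_{\tilde K}'\big[M(P)-M(\tilde P)\big]G_K. \label{key}
\end{equation}
This identity contains no pseudoinverse. We use it to find a formal solution of (\ref{pair}), then realize that solution in the class $\cC$, and finally identify it with $P$.

\emph{Step 1: $P$ has an asymptotic expansion.} Suppose that $\tilde P$ and $\tilde K$ are smooth, $\tilde P$ is symmetric, and, as $t\downarrow0$,
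\begin{equation}
P-\tilde P=O(t^\alpha),\qquad \Gamma(\tilde P)+\Upsilon(\tilde P)\tilde K=O(t^\alpha). \label{approx}
\end{equation}
Then the last two terms of (\ref{key}) are bounded by $ct^\alpha(1+|K|)$. Integration and the Cauchy--Schwarz inequality give
\begin{equation}
P(t)=P(0)-\int_0^t\big[\Lambda(\tilde P)+\tilde K'\Gamma(\tilde P)\big]ds+O(t^{\alpha+1/2}). \label{gain}
\end{equation}

We claim that for each $\alpha\in\{0,\frac12,1,\dots\}$ there are a symmetric polynomial $\tilde P_\alpha$ and an analytic germ $\tilde K_\alpha$ that satisfy (\ref{approx}). Start with $\tilde P_0=0$. Suppose that $P-\tilde P_\alpha=O(t^\alpha)$. By the second equation in (\ref{pair}),
\[
|\Gamma(\tilde P_\alpha)+\Upsilon(\tilde P_\alpha)K|\le ct^\alpha(1+|K|).
\]
So Lemma~\ref{div} provides $\tilde K_\alpha$. By (\ref{gain}), $P$ is then a smooth function plus $O(t^{\alpha+1/2})$. The symmetric part of a sufficiently long Taylor polynomial of that function serves as $\tilde P_{\alpha+1/2}$. This proves the claim.

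For integers $l\ge k$ we have $\tilde P_l\equiv\tilde P_k$ modulo $t^k$. These polynomials therefore define a symmetric formal power series $\hat P$, which is the asymptotic expansion of $P$ as $t\downarrow0$.

\emph{Step 2: a formal Riccati pair.} Let $\hat\Lambda,\hat\Gamma,\hat\Upsilon$ be the formal series obtained from $\hat P$ and the Taylor series of the coefficients. By Step 1, $\hat\Gamma+\hat\Upsilon\tilde K_k\equiv0$ modulo $t^k$ for every integer $k$. Write $\hat\Upsilon$ in the form (\ref{smith}) over $\mathbb R[[t]]$. Then the $i$th row of $U_1^{-1}\hat\Gamma$ is divisible by $t^{k_i}$ for $i\le r$, and is zero for $i>r$. So there is a formal power series $\hat K$ with
\begin{equation}
\hat\Gamma+\hat\Upsilon\hat K=0. \label{f1}
\end{equation}

Let $\hat L_0$ consist of the last $m-r$ columns of $U_2^{-1}$. Then $\hat\Upsilon\hat L_0=0$, and $\hat L_0(0)$ has full column rank. Choose a constant $m\times r$ matrix $L$ such that $[L\ \ \hat L_0(0)]$ is invertible. The matrix $[L\ \ \hat L_0]$ is invertible over $\mathbb R[[t]]$. By the symmetry of $\hat\Upsilon$,
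\[
[L\ \ \hat L_0]'\,\hat\Upsilon\,[L\ \ \hat L_0]=\diag(L'\hat\Upsilon L,\,0).
\]
Since $\hat\Upsilon$ has rank $r$, the series $\det(L'\hat\Upsilon L)$ is not zero. Let $\nu$ be its order. After removing from $\hat K$ its component along $\hat L_0$, we may assume that $\hat K=L\hat\kappa$ for a formal power series $\hat\kappa$. If $r=0$, this means $\hat K=0$, and we put $\nu=0$.

The truncations of $\hat P$ and $\hat K$ modulo $t^k$ satisfy (\ref{approx}) with $\alpha=k$. Since (\ref{gain}) then holds for every $k$, comparison of the expansions and transposition give
\begin{equation}
\dot{\hat P}+\hat\Lambda+\hat\Gamma'\hat K=0. \label{f2}
\end{equation}

\emph{Step 3: reduction to Lemma~\ref{bb}.} Put $N=\nu+1$, and from now on let $\tilde P$ be the part of $\hat P$ of degree at most $N$. For a symmetric matrix $W$, write
\[
P[W]=\tilde P(t)+t^NW .
\]
Then $\hat P=P[\hat W]$ for a formal series $\hat W$ with $\hat W(0)=0$. Define
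\begin{equation}
\Theta(t,W)=-L\big(L'\Upsilon(P[W])L\big)^{-1}L'\Gamma(P[W]), \label{theta}
\end{equation}
with $\Theta=0$ if $r=0$.

We check that $\Theta$ extends to a function of class $\cC$ near $(0,0)$. Consider the two expressions
\[
\det\big(L'\Upsilon(P[W])L\big),\qquad \adj\big(L'\Upsilon(P[W])L\big)L'\Gamma(P[W]).
\]
Each equals its value at $W=0$ plus $t^N$ times a polynomial in $W$ with coefficients of class $\cC$. By (\ref{f1}), the Taylor series of the two values at $W=0$ agree modulo $t^N$ with $\det(L'\hat\Upsilon L)$ and $-\det(L'\hat\Upsilon L)\hat\kappa$, respectively. Since $N>\nu$, both expressions are divisible by $t^\nu$ in the class $\cC$, and the first quotient is nonzero at $t=0$. This gives the extension. By construction,
\begin{equation}
\Range(\Theta)\subseteq\Range(L),\qquad L'\big[\Gamma(P[W])+\Upsilon(P[W])\Theta\big]=0, \label{part}
\end{equation}
and $\Theta(t,\hat W)=\hat K$ as formal series.

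Next define the symmetric function $F(t,W)=G_\Theta'M(P[W])G_\Theta$, which is of class $\cC$. By (\ref{part}),
\[
F(t,W)=\Lambda(P[W])+\Gamma(P[W])'\Theta(t,W)=G_{\tilde K}'M(P[W])G_{\Theta(t,W)}
\]
for every $\tilde K$ whose range lies in $\Range(L)$. Use this once with $\tilde K=\Theta(t,0)$. Use it again, transposed, at $W=0$ with $\tilde K=\Theta(t,W)$. Subtraction gives
\begin{equation}
F(t,W)-F(t,0)=G_{\Theta(t,0)}'\big[M(P[W])-M(P[0])\big]G_{\Theta(t,W)}. \label{cancel}
\end{equation}
The right side is $t^N$ times a function of class $\cC$. Thus the inversion in (\ref{theta}) costs no power of $t$ in $F$.

Substitute the formal series $\hat W$ in (\ref{cancel}). By (\ref{f2}), $F(t,\hat W)=-\dot{\hat P}$, which is congruent to $-\dot{\tilde P}$ modulo $t^N$. Hence $\dot{\tilde P}+F(t,0)$ vanishes at $0$ to order at least $N$. Together with (\ref{cancel}), this shows that
\[
\dot{\tilde P}(t)+F(t,W)=-t^Ng(t,W)
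\]
for a function $g$ of class $\cC$ with symmetric values. Therefore, both for smooth functions and for formal series $W(t)$ with $W(0)=0$, the equation
\begin{equation}
\frac{d}{dt}P[W(t)]+F(t,W(t))=0 \label{red}
\end{equation}
is equivalent to (\ref{fuchs}). The series $\hat W$ solves it. By Lemma~\ref{bb}, applied in the space of symmetric matrices, there is a solution $W(t)$ of class $\cC$ on a two-sided neighborhood of $0$ whose Taylor series is $\hat W$.

\emph{Step 4: conclusion.} Put $P^*(t)=P[W(t)]$ and $K^*(t)=\Theta(t,W(t))$. These functions are of class $\cC$, and their Taylor series are $\hat P$ and $\hat K$. By (\ref{red}), they satisfy the first equation in (\ref{pair}). The function
\[
\Gamma(P^*)+\Upsilon(P^*)K^*
\]
is of class $\cC$, and its Taylor series at $0$ is zero by (\ref{f1}). Since $\cC$ is quasianalytic, it vanishes identically. So $(P^*,K^*)$ is a Riccati pair on some interval $[-\varepsilon,\varepsilon]$ with $\varepsilon\le\delta$.

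Finally, (\ref{key}) with $(P^*,K^*)$ in place of $(\tilde P,\tilde K)$ gives
\[
\dot P^*-\dot P=G_{K^*}'\big[M(P)-M(P^*)\big]G_K\quad\text{a.e. on }[0,\varepsilon].
\]
Thus $|\dot P-\dot P^*|\le c(1+|K|)\,|P-P^*|$. Since $P(0)=P^*(0)$, Gronwall's inequality gives $P=P^*$ on $[0,\varepsilon]$. \hfill$\blacksquare$

\end{document}
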